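# Convergence of the JKO Scheme for Discrepancies with Riesz Kernels and Initial Measures with Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum mean discrepancies with the Riesz kernels $-|x-y|^r$, $r\in(0,2)$, are not semiconvex along Wasserstein geodesics in dimensions $d\ge2$, and a point mass can evolve in more than one way. Altekrüger, Hertrich and Steidl showed that the Jordan–Kinderlehrer–Otto scheme for the interaction energy alone, started at one Dirac measure, converges to a self-similar curve. We prove convergence for the full discrepancy whenever $d+r>2$, the target has a bounded Riesz potential, and the initial measure consists of finitely many atoms and a subcritical $L^p$ density. The whole family of approximations converges on every bounded time interval, at an algebraic rate. The limit is a Wasserstein gradient flow in which each atom explodes with the same profile as an isolated one. For $r\ge1$ we also allow countably many atoms and singular continuous parts, with constants independent of the number of atoms.

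## 1 Introduction

Wasserstein gradient flows transport one distribution towards another. Maximum mean discrepancies (MMDs) are convenient objectives for this task because they can be estimated from samples (Arbel et al., 2019). We consider the Riesz kernels $K(x,y)=-k(x-y)$, where $k(x)=|x|^r$ and $r\in(0,2)$. Up to a constant, the squared MMD to a target $\nu$ is
$$\mathcal F_\nu(\mu)=\mathcal E_K(\mu)+\int k*\nu\,d\mu,\qquad \mathcal E_K(\mu)=-\frac12\iint|x-y|^r\,d\mu(x)\,d\mu(y).$$

Such flows are usually constructed by the backward scheme of Jordan, Kinderlehrer and Otto (1998), the JKO scheme. Its standard convergence theory requires semiconvexity (Ambrosio et al., 2005), which fails here for $d\ge2$. Compactness arguments cannot decide whether different step sizes lead to the same flow. The question is most pressing at atoms. For $r>1$, both the constant curve and an exploding curve are steepest descent flows of $\mathcal E_K$ from $\delta_0$ (Hertrich et al., 2024).

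Altekrüger, Hertrich and Steidl (2023, Theorem 5.2) answered the question for the functional $\mathcal E_K$ and the initial measure $\delta_0$. They computed all iterates using radial symmetry and scaling. A second atom or a target destroys this structure.

**Contributions.** We extend their convergence theorem from $\mathcal E_K$ to $\mathcal F_\nu$, and from one Dirac measure to any empirical measure, to which a continuous part may be added. No symmetry is assumed, the result is global in time, and it comes with an error bound $C\tau^\beta$ in the step size $\tau$. It covers all $r\in(0,2)$ with $d+r>2$. In the remaining case $d=1$, $r\le1$, the energy $\mathcal E_K$ is displacement convex and the standard theory applies. For $r\ge1$, the atoms enter the constants only through a discrete Riesz potential and the second moment. We also identify the limit near each atom at small times.

**Related Work.** The explosion profile was determined by Hertrich et al. (2024), building on earlier work on equilibrium measures. For $d=r=1$, arbitrary initial measures are treated by Bonaschi et al. (2015) and Duong et al. (2024). Rosenzweig, Slepčev and Wang (2026) prove global well-posedness of the continuous flow for source and target in $L^p$, $p>d/(d+r-2)$. They also study particle systems without self-interaction, in which atoms remain atoms. Further well-posedness results are due to Fornasier et al. (2026), for bounded densities, and to Chizat et al. (2026), for a critical Lorentz class on the torus. These function spaces contain no atoms. To our knowledge, for $d\ge2$ and initial measures with atoms, convergence of the scheme for these functionals has been published only in the single-Dirac case.

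Several of our tools are borrowed. The scaling sequence $\ell_n$ below is that of Altekrüger et al. (2023). Balagué et al. (2013) used second-order optimality to bound the Riesz potential of a minimizer. We also use a cone condition as in invariant manifold theory, the trace inequality of Meyers and Ziemer (1977), and a logarithmic Gronwall argument in the manner of Beale et al. (1984).

**Outline.** Section 2 fixes the setting. Section 3 describes one step of the scheme and recalls the single-Dirac result. Section 4 states the main theorem, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Wasserstein Flows

Throughout, we set $\alpha:=2-r$ and assume $d>\alpha$, that is, $d+r>2$. On the Wasserstein space $(\mathcal P_2(\mathbb R^d),W_2)$ we consider
$$\mathcal F(\mu)=\mathcal E_K(\mu)+\int V\,d\mu,\qquad h_\mu:=V-k*\mu,$$
where $V\in C^1(\mathbb R^d)$ has an $L$-Lipschitz gradient. For $\mu,\mu'\in\mathcal P_2(\mathbb R^d)$ we have
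$$\mathcal F(\mu')=\mathcal F(\mu)+\int h_\mu\,d(\mu'-\mu)+\mathcal E_K(\mu'-\mu).\tag{1}$$
The last term is positive unless $\mu=\mu'$, by the classical formula
$$\mathcal E_K(\mu'-\mu)=c_{d,r}\int|\widehat{\mu'}(\xi)-\widehat\mu(\xi)|^2|\xi|^{-d-r}\,d\xi,\qquad c_{d,r}>0;\tag{2}$$
see, e.g., Rosenzweig et al. (2026, Lemma 2.1).

A locally absolutely continuous curve $\gamma$ is a *Wasserstein gradient flow* of $\mathcal F$ if it solves $\partial_t\gamma+\nabla\cdot(v_t\gamma)=0$ with a tangent velocity field satisfying $-v_t\in\partial\mathcal F(\gamma(t))$ for a.e. $t$. Here $\partial\mathcal F$ is the Fréchet subdifferential of Ambrosio et al. (2005).

We measure the concentration of a nonnegative measure by its truncated Riesz potentials
$$U_\mu^\delta(x):=\int_{|x-y|<\delta}|x-y|^{-\alpha}\,d\mu(y),\qquad[\mu]_\delta:=\sup_{x\in\mathbb R^d}U^\delta_\mu(x),$$
and omit $\delta$ when $\delta=\infty$. If $\mu(B(x,\epsilon))\le C\epsilon^{\kappa}$ for all balls and some $\kappa>\alpha$, a dyadic decomposition gives $[\mu]_\delta\le C'\delta^{\kappa-\alpha}$. Hence $[\mu]<\infty$ for finite measures with a density in $L^p$, $p>d/(d-\alpha)$.

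If $\nu\in\mathcal P_2(\mathbb R^d)$ and $[\nu]<\infty$, then $V=k*\nu$ is admissible with $L=2[\nu]$ by Lemma A.1, and $\mathcal F=\mathcal F_\nu$.

## 3 Backward Scheme

Let $\operatorname{prox}_{\tau\mathcal F}(\mu)$ be the set of minimizers of $\frac1{2\tau}W_2^2(\mu,\cdot)+\mathcal F$. The following lemma, proved in Appendix A, holds for every $\mu$.

**Lemma 3.1.** *Let $\tau L\le\frac12$ and $\mu\in\mathcal P_2(\mathbb R^d)$. Then $\operatorname{prox}_{\tau\mathcal F}(\mu)$ consists of one measure $\mu'$. With $C_0=C_0(d,r)$ and $S:=\mathrm{Id}+\tau\nabla h_{\mu'}$, the following holds.*

*(i) We have $[\mu']\le C_0/\tau$, the map $S$ is $C_0$-Lipschitz, and $S_\#\mu'=\mu$. Every $y\in\operatorname{supp}\mu'$ minimizes $z\mapsto\frac1{2\tau}|z-S(y)|^2+h_{\mu'}(z)$.*

*(ii) If $r\ge1$, then $S$ is $(1+\tau L)$-Lipschitz on $\operatorname{supp}\mu'$.*

*(iii) For compact $A\subset\operatorname{supp}\mu'$, the Lebesgue measures satisfy $|S(A)|\le(1+\tau L)^d|A|$.*

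The JKO scheme is thus well defined by
$$\mu_\tau^0=\mu_0,\qquad\mu^n_\tau=\operatorname{prox}_{\tau\mathcal F}(\mu_\tau^{n-1}),\qquad\gamma_\tau(t):=\mu_\tau^{\lceil t/\tau\rceil}.$$
Let $\eta^*:=\operatorname{prox}_{\mathcal E_K}(\delta_0)$. Define $\ell_0=0$ and $\ell_n>0$ by
$$1-\ell_{n-1}/\ell_n=\tau\ell_n^{-\alpha}.\tag{3}$$

**Theorem 3.2** (known).

*(i) (Hertrich et al., 2024; see Altekrüger et al., 2023, Theorem 5.1.) There is $R=R(d,r)>0$ with the following property. For $d+r<4$, the measure $\eta^*$ has a density proportional to $(R^2-|x|^2)^{1-(d+r)/2}$ on the ball $B_R$. For $d+r\ge4$, it is uniform on $\partial B_R$.*

*(ii) (Altekrüger et al., 2023, Theorem 5.2.) If $V=0$ and $\mu_0=\delta_0$, then $\mu_\tau^n=(\ell_n\mathrm{Id})_\#\eta^*$, and $\gamma_\tau(t)\to((\alpha t)^{1/\alpha}\mathrm{Id})_\#\eta^*$ locally uniformly as $\tau\to0$.*

## 4 Flows Starting at Measures with Atoms

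Let
$$\mu_0=\sum_{i\in I}m_i\delta_{x_i}+\mu_{\rm c}\in\mathcal P_2(\mathbb R^d),$$
where $I$ is at most countable, the $x_i$ are distinct, $m_i>0$ and $\mu_{\rm c}\ge0$. Either part may be absent. Set
$$M:=[\mu_{\rm c}]+\sup_{i\in I}\sum_{j\ne i}m_j|x_i-x_j|^{-\alpha}.$$
We assume one of the following conditions.

**(A)** $r\in[1,2)$ and $M<\infty$.

**(B)** $r\in(0,1)$, $I$ is finite, and $\mu_{\rm c}$ has a density in $L^p$ for some $p>d/(d+r-2)$.

Every empirical measure satisfies (A) or (B), and $M<\infty$ in both cases.

**Theorem 4.1.** *Let $d+r>2$ and assume (A) or (B). There are an exponent $\beta=\beta(d,r)>0$ and a curve $\gamma\colon[0,\infty)\to\mathcal P_2(\mathbb R^d)$ with the following properties.*

*(i) For every $T>0$ there are $C,\tau_0>0$ such that*
$$\sup_{0\le t\le T}W_2(\gamma_\tau(t),\gamma(t))\le C\tau^\beta\qquad\text{for all }\tau\le\tau_0.$$
*In case (A), $C$ and $\tau_0$ depend only on $d,r,T$ and on upper bounds for $L$, $|\nabla V(0)|$, $M$ and the second moment of $\mu_0$.*

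*(ii) The curve $\gamma$ is a Wasserstein gradient flow of $\mathcal F$ with $\gamma(0)=\mu_0$ and velocity $-\nabla h_{\gamma(t)}$. Moreover, $[\gamma(t)]\le C/t$ on $(0,T]$, so the velocity is Lipschitz for $t>0$.*

*(iii) For small $t>0$ we have $\gamma(t)=\sum_im_i\gamma_i(t)+\gamma_{\rm c}(t)$, where $\gamma_{\rm c}(t)\ge0$ and $[\gamma_{\rm c}(t)]\le C$. Each $\gamma_i(t)$ is a probability measure whose mean $\bar x_i(t)$ satisfies $|\bar x_i(t)-x_i|\le C(1+|x_i|)t$, and*
$$W_2\Big(\gamma_i(t),\big(\bar x_i(t)+(\alpha m_it)^{1/\alpha}\mathrm{Id}\big)_\#\eta^*\Big)\le Ct\,(m_it)^{1/\alpha}.$$

For $V=0$ and $\mu_0=\delta_0$, scaling gives $\gamma(t)=(t^{1/\alpha}\mathrm{Id})_\#\gamma(1)$. Part (iii) then identifies $\gamma$ as the limit in Theorem 3.2(ii).

For $N$ atoms of mass $1/N$ with mutual distances at least $cN^{-1/d}$, the quantity $M$ is bounded independently of $N$. So, for $r\ge1$ and bounded second moments, the error bound is uniform in $N$.

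The proof compares two exponents. Once the rescaled iterates are shown to have no small clusters, we find that an error present at time $s$ is amplified at most by $Cs^{-\vartheta}$, for any $\vartheta>2^{\alpha/2}/\alpha$. On the other hand, two runs of the scheme differ at time $s$ by at most $Cs^{1/\alpha+1/2}$, up to a term that vanishes with the step sizes. The second exponent is the larger one, because
$$2^{\alpha/2}<1+\alpha/2\qquad\text{for }0<\alpha<2.\tag{4}$$

**Remark 4.2** (The limit is not continuous in $\mu_0$). Let $r>1$, $d\ge2$ and $V=0$. Let $\mu_0$ be uniform on a short segment through the origin, so that $[\mu_0]<\infty$. By uniqueness, the iterates are invariant under all orthogonal maps that fix the line of the segment pointwise, and the maps $S$ commute with these. For small $\tau$, each $S$ is injective by (11) below. Hence the iterates and their limit stay on the line, however short the segment is. The flow from $\delta_0$ is radially symmetric. Thus $\gamma$ cannot be obtained by an arbitrary regularization of the atoms.

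For $r\ge1$, the theorem also has a consequence for general initial measures.

**Corollary 4.3.** *Let $r\in[1,2)$ and $d+r>2$. The set of $\mu_0$ for which $\gamma_\tau$ converges locally uniformly as $\tau\to0$ contains a dense $G_\delta$ subset of $\mathcal P_2(\mathbb R^d)$.*

## 5 Conclusions

The JKO scheme selects a single MMD flow from every empirical initial measure, and each atom explodes with the profile $\eta^*$. Three questions remain open. We do not know whether the scheme converges for every $\mu_0\in\mathcal P_2(\mathbb R^d)$. Targets with atoms are not covered, since their potential is unbounded. Finally, the exponent $\beta$ given by our proof is small, and we do not claim that it is optimal.

## References

- F. Altekrüger, J. Hertrich, G. Steidl. Neural Wasserstein gradient flows for discrepancies with Riesz kernels. ICML, 2023. arXiv:2301.11624.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.
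- M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.
- D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209, 2013.
- J. T. Beale, T. Kato, A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. *Comm. Math. Phys.* 94, 1984.
- G. A. Bonaschi, J. A. Carrillo, M. Di Francesco, M. A. Peletier. Equivalence of gradient flows and entropy solutions for singular nonlocal interaction equations in 1D. *ESAIM Control Optim. Calc. Var.* 21, 2015.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- R. Duong, V. Stein, R. Beinert, J. Hertrich, G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498, 2024.
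- M. Fornasier, H. Huang, L. Sun. The nonlocal attraction-repulsion transport equation with power kernels. arXiv:2607.04424, 2026.
- J. Hertrich, M. Gräf, R. Beinert, G. Steidl. Wasserstein steepest descent flows of discrepancies with Riesz kernels. *J. Math. Anal. Appl.* 531, 2024. arXiv:2211.01804.
- R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
- N. G. Meyers, W. P. Ziemer. Integral inequalities of Poincaré and Wirtinger type for BV functions. *Amer. J. Math.* 99, 1977.
- M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

## Appendix A. Riesz Potentials and Proof of Lemma 3.1

For $\delta\ge0$ let $k_\delta(x)=(|x|^2+\delta^2)^{r/2}$. Then
$$\nabla^2k_\delta(x)=r(|x|^2+\delta^2)^{-\alpha/2}\Big(\mathrm{Id}-\alpha\frac{xx^{\mathsf T}}{|x|^2+\delta^2}\Big).$$
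This matrix has operator norm at most $2(|x|^2+\delta^2)^{-\alpha/2}$. Let $\Delta_E$ be the trace of the Hessian over a subspace $E$ of dimension $e>\alpha$. Then
$$\Delta_Ek_\delta\ge r(e-\alpha)(|x|^2+\delta^2)^{-\alpha/2}.\tag{5}$$
For $x,y\ne0$ we also have
$$|\nabla k(x)|\le2(|x|^{-\alpha/2}+|x|),\qquad|\nabla k(x)-\nabla k(y)|\le C|x-y|(|x|^{-\alpha}+|y|^{-\alpha}).\tag{6}$$
The second bound follows from the mean value theorem if $|x-y|\le\frac12\min(|x|,|y|)$. Otherwise $|x|,|y|\le3|x-y|$, and it follows from $|\nabla k(x)|=r|x|^{1-\alpha}$.

Finally, for fixed $\Lambda\ge1$, $x\neq0$ and $\delta>0$,
$$|\nabla k(x)-\nabla k_\delta(y)|\le C_\Lambda\delta|x|^{-\alpha}\qquad\text{if }|x-y|\le\Lambda\delta.\tag{7}$$
For $|x|\ge2\Lambda\delta$, use the mean value theorem and $|\nabla k(x)-\nabla k_\delta(x)|\le C\delta^2|x|^{-1-\alpha}$. For $|x|<2\Lambda\delta$, each of the two terms obeys the bound separately.

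**Lemma A.1.** *Let $\mu$ be a finite nonnegative measure with finite second moment.*

*(i) For $\delta\in(0,\infty]$ we have $[\mu]_\delta\le4\sup_{\operatorname{supp}\mu}U_\mu^{2\delta}$. If $S$ is $\Lambda$-Lipschitz on $\operatorname{supp}\mu$, then $[\mu]_\delta\le4\Lambda^\alpha[S_\#\mu]_{2\Lambda\delta}$.*

*(ii) If $[\mu]<\infty$, then $k*\mu$ has the $2[\mu]$-Lipschitz gradient $\nabla k*\mu$, and its Hessian is $\nabla^2k*\mu$ almost everywhere.*

*(iii) For probability measures $\rho,\rho'$ with bounded potentials, $\delta\le1$ and $j=1,2$,*
$$\sup|\nabla^jk*(\rho-\rho')|\le C\big([\rho]_\delta+[\rho']_\delta+\delta^{-3}W_1(\rho,\rho')\big).$$

*(iv) Let $\dim E=e>\alpha$. Suppose that $\frac\Lambda2|\cdot|^2-k*\mu$ plus an affine function has a local minimum at $y$. Then $\int\Delta_Ek(y-w)\,d\mu(w)\le e\Lambda$, where $\Delta_Ek(0):=\infty$.*

*Proof.* (i) If $y_0\in\operatorname{supp}\mu$ is closest to $x$, then $|y_0-y|\le2|x-y|$ for all $y\in\operatorname{supp}\mu$. This gives the first bound. The second follows from $U^\delta_\mu(y)\le\Lambda^\alpha U_{S_\#\mu}^{\Lambda\delta}(S(y))$ on $\operatorname{supp}\mu$.

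(ii) As $\delta\to0$, the function $k_\delta*\mu$ and its first two derivatives converge pointwise, by dominated convergence. The Hessians are bounded by $2[\mu]$.

(iii) Let $\chi_\delta=\chi(\cdot/\delta)$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B_{\delta/2}$ and vanishing for $|x|\ge\delta$. Then $|\chi_\delta\nabla^jk|\le2|x|^{-\alpha}1_{|x|<\delta}$, and $(1-\chi_\delta)\nabla^jk$ is $C\delta^{-3}$-Lipschitz.

(iv) Average over the unit sphere of $E$ and set
$$Q_\epsilon(w)=2e\epsilon^{-2}\operatorname{avg}_\xi\big(k(y+\epsilon\xi-w)-k(y-w)\big).$$
Minimality gives $\int Q_\epsilon\,d\mu\le e\Lambda$ for small $\epsilon$. By (5), $k$ is subharmonic on each translate of $E$, so $Q_\epsilon\ge0$. Since $Q_\epsilon(w)\to\Delta_Ek(y-w)$, Fatou's lemma applies. ∎

**Proof of Lemma 3.1.** We minimize over plans $\pi$ with first marginal $\mu$. The cost $\frac1{2\tau}|x-y|^2+V(y)$ is bounded below by $c|y|^2-C(1+|x|^2)$. The energy $\mathcal E_K$ has subquadratic growth and is narrowly continuous on sets of bounded second moment. So a minimizer exists. Its second marginal $\mu'$ is unique, because $W_2^2(\mu,\cdot)$ is convex and $\mathcal F$ is strictly convex under linear interpolation, by (1) and (2).

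(i) Write $h=h_{\mu'}$. Linear variations and (1) show that $\pi$ minimizes $\int\big(\frac1{2\tau}|x-y|^2+h(y)\big)d\pi$ among plans with first marginal $\mu$. Hence, for $\pi$-a.e. $(x,y)$, the point $y$ minimizes $\frac1{2\tau}|\cdot-x|^2+h$.

At such $y$, Lemma A.1(iv) and (5) give $r(d-\alpha)U_{\mu'}(y)\le d(\tau^{-1}+L)$. By lower semicontinuity, this holds on all of $\operatorname{supp}\mu'$. Lemma A.1(i),(ii) now give the bounds on $[\mu']$ and $S$. The first-order condition reads $x=S(y)$, and minimality extends to the whole support by continuity.

(ii) Let $\psi=\frac12|\cdot|^2+\tau h$ and $\Lambda=1+\tau L$. For $y,y'\in\operatorname{supp}\mu'$ and all $z$, part (i) and convexity of $k$ give
$$\psi(y)+\langle S(y),z-y\rangle\le\psi(z)\le\psi(y')+\langle S(y'),z-y'\rangle+\tfrac\Lambda2|z-y'|^2.$$
Take $z=y'+(S(y)-S(y'))/\Lambda$ and add the inequality with $y,y'$ exchanged. This yields the usual cocoercivity bound $|S(y)-S(y')|^2\le\Lambda\langle S(y)-S(y'),y-y'\rangle$.

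(iii) At a.e. point of $\operatorname{supp}\mu'$, minimality gives $DS\ge0$, and (5) gives $\operatorname{tr}DS\le d(1+\tau L)$. Hence $0\le\det DS\le(1+\tau L)^d$ there, and the area formula applies. ∎

## Appendix B. The Equilibrium Measure

The measure $\eta^*$ minimizes $G(\rho):=\frac12\int|z|^2d\rho+\mathcal E_K(\rho)$. Let $h_*=\frac12|z|^2-k*\eta^*+\text{const}$, normalized by $\min h_*=0$. By Lemma 3.1, $h_*$ vanishes on $\operatorname{supp}\eta^*$. So (1) gives
$$G(\rho)-G(\eta^*)\ge\mathcal E_K(\rho-\eta^*).\tag{8}$$
Write $\nabla h_*(z)=a(|z|)z$. Set $\Sigma=\overline{B_R}$ if $d+r\le4$, and $\Sigma=\partial B_R$ if $d+r>4$.

**Lemma B.1.**

*(i) We have $\eta^*(B(x,\epsilon))\le C\epsilon^{(d+\alpha)/2}$ and $[\eta^*]_\delta\le C\delta^{(d-\alpha)/2}$. The Hessian $\nabla^2h_*$ is bounded and Hölder continuous.*

*(ii) If $d+r\le4$, then $h_*=0$ on $\Sigma$. If $d+r>4$, then $a(R)=0<a'(R)$. In both cases $h_*\ge c\operatorname{dist}(\cdot,\Sigma)^3$ on each bounded set, for some $c>0$.*

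*(iii) We have $\nabla^2k*\eta^*\le2^{\alpha/2}\,\mathrm{Id}$ on $\mathbb R^d$.*

*(iv) If $\rho$ is a probability measure on $\overline{B_{R_1}}$, $R_1\ge R$, then $W_2(\rho,\eta^*)\le C_{R_1}\mathcal E_K(\rho-\eta^*)^{1/(4d+4)}$.*

*Proof.* (i) For $\epsilon\le1$, Theorem 3.2(i) bounds the mass by $C\epsilon^{d-1}\epsilon^{2-(d+r)/2}$ if $d+r<4$, and by $C\epsilon^{d-1}$ otherwise. In the second case $d-1\ge(d+\alpha)/2$. Hölder continuity follows by applying Lemma A.1(iii) to translates of $\eta^*$.

(ii) The potential $U_{\eta^*}$ is continuous and radial. Write it as $U(s)$ with $s=|z|$. For $s>R$,
$$U'(s)=-\alpha\int\langle z-y,z/s\rangle|z-y|^{-\alpha-2}\,d\eta^*(y).$$
The inner product is nonnegative, and it is at least $R$ on half of the mass. So $U'\le-c<0$ for bounded $s>R$.

Inside $B_R$ there are three cases. If $d+r<4$, then $U$ is constant because $h_*=0$ there. Otherwise we use $\Delta|x|^{-\alpha}=-\alpha(d+r-4)|x|^{-\alpha-2}$. It shows that $U$ is constant if $d+r=4$ and strictly decreasing if $d+r>4$.

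Let $\bar U(s)$ be the mean of $U_{\eta^*}$ over $B_s$. The divergence theorem gives
$$a(s)=1-\tfrac{r(d-\alpha)}d\bar U(s),\qquad sa'(s)=r(d-\alpha)\big(\bar U(s)-U(s)\big)\ge0.$$
Also $a(R)=0$, since $h_*$ is minimal on $\partial B_R$. If $d+r\le4$, it follows that $a=0$ on $[0,R]$ and $a'(s)\ge c(s-R)$ for bounded $s>R$. If $d+r>4$, then $a'>0$ on $(0,\infty)$. This proves (ii).

(iii) The eigenvalues of $\nabla^2h_*$ are $a$ and $a+sa'$, so $\nabla^2k*\eta^*\le(1-a(0))\mathrm{Id}$. For $d+r\le4$ we have $a(0)=0$.

For $d+r>4$, we have $1-a(0)=r(1-\alpha/d)R^{-\alpha}$. Let $\xi,\xi'$ be independent uniform unit vectors and $u=\langle\xi,\xi'\rangle$. Integrating $\langle z,\nabla h_*(z)\rangle=0$ against $\eta^*$ gives
$$R^\alpha=\tfrac r2\,\mathbb E|\xi-\xi'|^r=\tfrac r2\,2^{r/2}\,\mathbb E(1-u)^{r/2}.$$
In the binomial series of $(1-u)^{r/2}$, the coefficients of order at least two are negative and sum to $-\alpha/2$. Hence $(1-u)^{r/2}\ge1-\frac r2u-\frac\alpha2u^2$, and $\mathbb E(1-u)^{r/2}\ge1-\frac\alpha{2d}$. Therefore $1-a(0)\le2^{1-r/2}=2^{\alpha/2}$.

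(iv) Take a 1-Lipschitz function vanishing at $0$, cut it off outside $B_{R_1+1}$, and mollify it at scale $\delta\le1$. The result has $H^{d+1}$ norm at most $C\delta^{-d}$. By (2) and duality,
$$W_1(\rho,\eta^*)\le C\delta+C\delta^{-d}\mathcal E_K(\rho-\eta^*)^{1/2}.$$
Optimize in $\delta$ and use $W_2^2\le2R_1W_1$. ∎

## Appendix C. The Explosion of the Atoms

From now on we assume (A) or (B) and fix $T\ge1$. We write $t_n=n\tau$ and $\mu^n=\mu^n_\tau$, and let $S_n$ be the map of Lemma 3.1 at step $n$. Constants $C$ may depend on the data as in Theorem 4.1, but never on $\tau$, $n$ or $i$. The letter $b\in(0,\frac14]$ denotes an exponent that depends only on $d,r$ and may decrease from line to line.

Put $q_n=\ell_n^\alpha/\tau$. By (3), $q_1=1$ and
$$q_n-q_{n-1}=q_n\big(1-(1-1/q_n)^\alpha\big).$$
This increment lies between $1$ and $\alpha$, and equals $\alpha+O(1/q_n)$. Therefore
$$\min(1,\alpha)\,n\le q_n\le2n,\qquad|q_n-\alpha n|\le C\log(n+1).\tag{9}$$
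For $n\ge2$ let $\sigma_n=\ell_n/\ell_{n-1}-1=1/(q_n-1)$, and set $1/\sigma_1=0$. Then
$$\sigma_n\le C/n\quad(n\ge2),\qquad\sum_{j=2}^n\sigma_jt_j^\kappa\le C_\kappa t_n^\kappa\quad(\kappa>0).\tag{10}$$

Let $\mu_i^n$ be the restriction of $\mu^n$ to $(S_1\circ\dots\circ S_n)^{-1}(x_i)$, and let $\mu_{\rm c}^n$ be the remainder. Then $S_n$ pushes each part at step $n$ to the same part at step $n-1$. We call $\operatorname{supp}\mu_i^n$ the *$i$-th cloud*.

The continuous part satisfies
$$[\mu^n_{\rm c}]\le C\qquad\text{for }t_n\le T.\tag{11}$$
In case (A), this follows from Lemma 3.1(ii) and Lemma A.1(i) applied to $S_1\circ\dots\circ S_n$. In case (B), Lemma 3.1(iii) and Hölder's inequality give $\mu_{\rm c}^n(A)\le\|\mu_{\rm c}\|_{L^p}(e^{dLT}|A|)^{1-1/p}$ for compact $A$, and $d(1-1/p)>\alpha$.

Let $\bar x_i^n$ be the mean of $\mu_i^n/m_i$. For $n\ge1$ define
$$\lambda_{i,n}=m_i^{1/\alpha}\ell_n,\qquad\rho_i^n=\big((\cdot-\bar x_i^n)/\lambda_{i,n}\big)_\#(\mu_i^n/m_i).$$
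In these variables, $S_2\circ\dots\circ S_n$ becomes a map $\Phi_i^n$ on $\operatorname{supp}\rho_i^n$ that pushes $\rho_i^n$ to $\rho_i^1$.

**Proposition C.1.** *There is a constant $T_0\in(0,1]$ such that the following holds for $0<t_n\le T_0$ and all $i\in I$.*

*(i) We have $\operatorname{supp}\rho_i^n\subset B_{R+1}$, and $U_{\mu^n-\mu_i^n}\le C$ on the $i$-th cloud.*

*(ii) We have $W_2(\rho_i^n,\eta^*)\le C(t_n+\tau^b)$.*

*(iii) The map $\Phi_i^n$ is 2-Lipschitz, and $[\rho^n_i]_\delta\le C(\delta^b+\tau^b)$ for all $\delta>0$.*

*(iv) We have $[\mu^n]\le C/t_n$ and $\nabla^2k*\mu^n\le(2^{\alpha/2}+Ct_n^b)\,\ell_n^{-\alpha}\,\mathrm{Id}$.*

*Proof.* Let $D_{ij}=|x_i-x_j|$. We prove by induction that, for all $i$ and $j\neq i$,
$$|\bar x_i^n-\bar x_j^n|\ge D_{ij}/2,\qquad\operatorname{supp}\rho_i^n\subset B_{R+1},\qquad\operatorname{Lip}\Phi_i^n\le2.\tag{H}$$
Assume (H) at all steps before $n$; at step $0$ the clouds are the points $x_i$. The estimates below then hold at every step up to $n$, with constants that depend neither on $n$ nor on $T_0$. We decrease $T_0$ finitely many times in terms of these constants.

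*Step 1: Separation and size of the clouds.* Since $m_i\le MD_{ij}^\alpha$, (9) gives
$$\lambda_{i,n}\le(2MT_0)^{1/\alpha}D_{ij}.\tag{12}$$
So at step $n-1$ the clouds $i$ and $j$ have distance at least $D_{ij}/4$. As $S_n$ is $C_0$-Lipschitz, at step $n$ they have distance at least $D_{ij}/(4C_0)$. With (11), we obtain $U_{\mu^n-\mu_i^n}\le C$ on the $i$-th cloud.

Set $V_i=V-k*(\mu^n-\mu_i^n)$. By (6), $\nabla V_i$ is $C$-Lipschitz on the $i$-th cloud. For two points $y,y'$ of this cloud, the formula for $S_n$ gives
$$|y-y'|\le2(R+1)\lambda_{i,n-1}+C\tau|y-y'|+\tau|\nabla k*\mu_i^n(y)-\nabla k*\mu_i^n(y')|.$$
If $r>1$, the Hölder continuity of $\nabla k$ bounds the last term by
$$C\lambda_{i,1}^\alpha|y-y'|^{1-\alpha}\le\tfrac14|y-y'|+C\lambda_{i,1}.$$
If $r\le1$, Hölder's inequality and Lemma 3.1(i) bound it by $C\tau m_i^{1/\alpha}[\mu^n]^{1-1/\alpha}\le C\lambda_{i,1}$.

Hence $\operatorname{supp}\rho_i^n\subset B_{R_1}$ for a constant $R_1\ge R+1$. By (12), the ball $B(\bar x_i^n,2R_1\lambda_{i,n})$ has distance at least $D_{ij}/(8C_0)$ from every other cloud $j$. So $\nabla V_i$ is $C$-Lipschitz on this ball too.

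*Step 2: The means.* Since $\nabla k$ is odd,
$$\bar x_i^n-\bar x_i^{n-1}=-\frac\tau{m_i}\int\nabla V_i\,d\mu_i^n.\tag{13}$$
Let $y$ and $y'$ lie in the clouds $i$ and $j$, and set $W=V-k*(\mu^n-\mu_i^n-\mu_j^n)$. Then
$$\nabla V_i(y)-\nabla V_j(y')=\nabla W(y)-\nabla W(y')-\nabla k*\mu_j^n(y)+\nabla k*\mu_i^n(y').$$
All distances between the two clouds are at most $|\bar x_i^n-\bar x_j^n|+D_{ij}$. By Step 1, (6) and $|\nabla k(x)|\le2|x|\,|x|^{-\alpha}$, the right-hand side is bounded by $C(|\bar x_i^n-\bar x_j^n|+D_{ij})$. Now (13) and Gronwall's lemma give
$$|(\bar x_i^n-\bar x_j^n)-(x_i-x_j)|\le Ct_nD_{ij}.$$
This proves the first part of (H).

*Step 3: Self-similar variables.* Fix $i$ and omit it from $\rho^n$, $\bar x^n$ and $\lambda_n$. For $z\in\operatorname{supp}\rho^n$ write
$$S_n(\bar x^n+\lambda_nz)=\bar x^{n-1}+\lambda_{n-1}x.$$
For $n=1$ the value of $x$ plays no role. With $\theta=1/q_n$ we have $\lambda_{n-1}=(1-\theta)\lambda_n$ and
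$$|w-(1-\theta)x|^2=(1-\theta)|w-x|^2+\theta|w|^2+\text{const}(x).$$
Insert $\bar x^n+\lambda_nw$ into the minimization problem of Lemma 3.1(i), and divide by $\lambda_n^2\ell_n^{-\alpha}=m_i\lambda_n^r$. We find that
$$z\ \text{ minimizes }\ w\mapsto\frac{|w-x|^2}{2\sigma_n}+g_n(w),\qquad g_n=\tfrac12|\cdot|^2-k*\rho^n+P_n,\tag{14}$$
where
$$P_n(w)=\ell_n^\alpha\lambda_n^{-2}\Big(V_i(\bar x^n+\lambda_nw)+\tfrac{\lambda_n}\tau\langle\bar x^n-\bar x^{n-1},w\rangle\Big).$$
By Step 1, $\nabla P_n$ is $Ct_n$-Lipschitz on $B_{2R_1}$. By (13), it has mean zero under $\rho^n$. So $|\nabla P_n|\le Ct_n$ on $B_{2R_1}$.

*Step 4: Energy estimates.* For $n=1$, integrate $g_1(z)\le g_1(w)$ against $\rho^1\otimes\eta^*$. By (1) and (2), this gives $G(\rho^1)\le G(\eta^*)+C\tau$.

For $n\ge2$, take $w=x$ in (14) and use
$$|P_n(x)-P_n(z)|\le\frac{|x-z|^2}{4\sigma_n}+C\sigma_nt_n^2.$$
Integration against $\rho^n$, with (1) and (2), gives
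$$G(\rho^n)+\frac{W_2^2(\rho^n,\rho^{n-1})}{4\sigma_n}\le G(\rho^{n-1})+C\sigma_nt_n^2.$$
Summing, and using (8) and (10), we get
$$\mathcal E_K(\rho^n-\eta^*)+\sum_{j=2}^n\frac{W_2^2(\rho^j,\rho^{j-1})}{4\sigma_j}\le C(\tau+t_n^2).$$
Lemma B.1(iv) yields $W_2(\rho^1,\eta^*)\le C\tau^b$. For $2\le N\le n$, the Cauchy–Schwarz inequality gives
$$\sum_{N/2<j\le N}W_2(\rho^j,\rho^{j-1})\le C(\sqrt\tau+t_N).$$
Summing over dyadic blocks, we obtain $W_2(\rho^n,\rho^1)\le C(t_n+\sqrt\tau\log(n+1))$. Since $n\le1/\tau$, this proves (ii).

*Step 5: The first iterate has no small clusters.* The kernel $k$ is locally Hölder continuous. So, by (ii), the oscillation of $g_1-h_*$ on $B_{2R_1}$ is at most $C\tau^b$. Every $z\in\operatorname{supp}\rho^1$ minimizes $g_1$, hence $h_*(z)\le C\tau^b$. By Lemma B.1(ii), $\operatorname{dist}(z,\Sigma)\le C\tau^b$.

Choose $E=\mathbb R^d$ if $d+r\le4$, and $E=z^\perp$ otherwise. Then $e=\dim E>\alpha$. Lemma B.1(i),(ii) give $|\Delta_Eh_*(z)|\le C\tau^b$; in the second case, note that $\Delta_Eh_*(z)=(d-1)a(|z|)$. Lemma A.1(iv) applies with $\Lambda=1+C\tau$ and shows
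$$\int\Delta_Ek(z-w)\,d(\rho^1-\eta^*)(w)\le C\tau+\Delta_Eh_*(z)\le C\tau^b.$$
Split the integrand with the cutoff $\chi_\delta$ from the proof of Lemma A.1(iii). By (5), for $\delta\le1$,
$$U_{\rho^1}^{\delta/2}(z)\le C\big([\eta^*]_\delta+\delta^{-3}W_1(\rho^1,\eta^*)+\tau^b\big)\le C(\delta^b+\delta^{-3}\tau^b).$$
We use this for $\delta\ge\tau^{b/4}$, and monotonicity in $\delta$ for smaller $\delta$. After decreasing $b$, Lemma A.1(i) gives $[\rho^1]_\delta\le C(\delta^b+\tau^b)$ for all $\delta>0$.

*Step 6: The force field and the support.* For $n\ge2$, the map $z\mapsto x$ is $C_0(1+\sigma_n)$-Lipschitz. By (H) at step $n-1$, we get $\operatorname{Lip}\Phi^n\le C$. Lemma A.1(i) and Step 5 then give the second claim of (iii).

Apply Lemma A.1(iii) with $\delta$ a small power of $t_n$. By (ii),
$$\sup|\nabla^jk*(\rho^n-\eta^*)|\le Ct_n^b,\qquad j=1,2.\tag{15}$$
Thus $\nabla(g_n-h_*)$ is bounded by $\omega_n$ and is $\omega_n$-Lipschitz on $B_{2R_1}$, where $\omega_n=Ct_n^b$.

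For $n\ge2$, taking $w=x$ in (14) now yields
$$h_*(z)\le h_*(x)+\omega_n|z-x|-\frac{|z-x|^2}{2\sigma_n}\le h_*(x)+\tfrac12\sigma_n\omega_n^2.$$
By Step 5 and (10), $h_*\le Ct_n^b$ on $\operatorname{supp}\rho^n$. Hence, after adjusting $C$ and $b$,
$$\operatorname{dist}(z,\Sigma)\le\omega_n\qquad\text{on }\operatorname{supp}\rho^n.\tag{16}$$
This proves the second part of (H).

*Step 7: The Lipschitz bound.* By (14), $\nabla g_1=0$ on $\operatorname{supp}\rho^1$, and $x=z+\sigma_n\nabla g_n(z)$ for $n\ge2$. We claim that, for $n\ge2$,
$$z\mapsto x\ \text{ is }(1+C\sigma_nt_n^b)\text{-Lipschitz on }\operatorname{supp}\rho^n.\tag{17}$$
By (10), this gives $\operatorname{Lip}\Phi^n\le\exp(CT_0^b)\le2$ and completes the induction.

If $d+r\le4$, then $|\nabla^2h_*|\le Ct_n^b$ on the ball $\{\operatorname{dist}(\cdot,\Sigma)\le\omega_n\}$, and (17) follows.

Let $d+r>4$. Here $h_*$ is curved in the radial direction, so we must show that chords of the support are almost tangential. Let $u(z)=|z|^2$, and let $\zeta_n\le2R_1$ be the Lipschitz constant of $u$ on $\operatorname{supp}\rho^n$. By (16), $|a(|z|)|\le C\omega_n$ on this set. Enlarging $\omega_n$ by a constant factor, we find for $z,z'\in\operatorname{supp}\rho^n$ that
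$$|\nabla g_n(z)-\nabla g_n(z')|\le(C_1\zeta_n+\omega_n)|z-z'|.\tag{18}$$
The function $f(s)=2s\,a(\sqrt s)$ satisfies $f'\ge\kappa>0$ near $R^2$, by Lemma B.1(ii). For $n\ge2$,
$$u(x)=u(z)+\sigma_nf(u(z))+\sigma_n\Big(2\langle z,\nabla(g_n-h_*)(z)\rangle+\sigma_n|\nabla g_n(z)|^2\Big).$$
On the support, $\nabla g_n$ is $C$-Lipschitz and bounded by $C\omega_n$. So the bracket is $\omega_n$-Lipschitz there, after one more enlargement of $\omega_n$. Together with (18), this gives
$$(1+\kappa\sigma_n)\zeta_n\le\zeta_{n-1}\big(1+\sigma_n(C_1\zeta_n+\omega_n)\big)+\sigma_n\omega_n.$$
For $n=1$, the identity $\langle z,\nabla g_1(z)\rangle=0$ gives $\kappa\zeta_1\le\omega_1$ in the same way.

Suppose that $\zeta_{n-1}\le4\omega_{n-1}/\kappa$. For small $T_0$ we then have $C_1\zeta_{n-1}\le\kappa/2$ and $\zeta_{n-1}\le1$. Hence
$$(1+\kappa\sigma_n/2)\zeta_n\le4\omega_n/\kappa+2\sigma_n\omega_n,$$
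that is, $\zeta_n\le4\omega_n/\kappa$. This bound therefore holds at all steps up to $n$, and (17) follows from (18).

*Step 8: Proof of (iv).* By scaling, (iii), (15) and Lemma B.1(iii),
$$[\mu_i^n]\le C\ell_n^{-\alpha},\qquad\nabla^2k*\mu_i^n\le(2^{\alpha/2}+Ct_n^b)\ell_n^{-\alpha}\mathrm{Id}.$$
Fix $y\in\mathbb R^d$ and finitely many clouds, and let $i$ be the one closest to $y$. Each other cloud $j$ has distance at least $D_{ij}/(8C_0)$ from $y$. Together these contribute at most $CM$ to the potential and to the Hessian at $y$. Exhaust $I$ by finite sets and add (11). The bounded terms are absorbed because $\ell_n^\alpha\le2t_n$. ∎

## Appendix D. The Potential Bound for Later Times

**Proposition D.1.** *For small $\tau$ and $0<t_n\le T$, we have $[\mu^n]\le C/t_n$.*

*Proof.* Let $n_0=\lfloor T_0/\tau\rfloor$, so that $[\mu^{n_0}]\le C$. We have to bound $[\mu^n]$ for $n>n_0$. In case (A), this follows from Lemma 3.1(ii) and Lemma A.1(i).

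In case (B) we have $d\ge2$, and constants may depend on the finitely many $m_i$. The flow can now compress lengths, so we work with volumes and surface areas. For compactly supported Lipschitz $f\colon\mathbb R^d\to[0,1]$ set
$$\mathcal N(f)=|\{f>0\}|^{\alpha/2}\quad\text{if }d=2,\qquad\mathcal N(f)=\int|\nabla f|\,dx\quad\text{if }d\ge3.$$

*Step 1: An inequality at step $n_0$.* We claim that
$$\int f\,d\mu_i^{n_0}\le C\mathcal N(f)+C\tau^b(1+\operatorname{Lip}f).\tag{19}$$
Since $\lambda_{i,n_0}$ lies between two positive constants, it suffices to treat $\rho=\rho_i^{n_0}$. Let $\Phi=\Phi_i^{n_0}$, and let $\varepsilon=C\tau^b$ be the bound for $W_1(\rho_i^1,\eta^*)$ from Proposition C.1(ii). Write $A^\delta$ for the $\delta$-neighborhood of a set $A$. Testing with $(1-\operatorname{dist}(\cdot,\Phi(A))/\delta)_+$ gives
$$\rho(A)\le\eta^*\big(\Phi(A)^\delta\big)+\varepsilon/\delta\qquad\text{for Borel }A\subset\operatorname{supp}\rho.\tag{20}$$

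Let $d=2$. The density in Theorem 3.2(i) satisfies $\eta^*(B)\le C|B|^{\alpha/2}$ for all Borel sets $B$. Take $A=\{f>\delta\operatorname{Lip}f\}\cap\operatorname{supp}\rho$, so that $A^\delta\subset\{f>0\}$. A maximal $\delta$-separated subset of $A$ has at most $C\delta^{-2}|\{f>0\}|$ points. Since $\Phi$ is 2-Lipschitz, $\Phi(A)^\delta$ is covered by that many discs of radius $3\delta$. By (20),
$$\int f\,d\rho\le\delta\operatorname{Lip}f+C\mathcal N(f)+\varepsilon/\delta.$$
Choose $\delta=\sqrt\varepsilon$.

Let $d\ge3$. Then $\eta^*(B(x,\epsilon))\le C\epsilon^{d-1}$. For $d\ge4$ this holds because $\eta^*$ is uniform on a sphere. For $d=3$ it follows from Lemma B.1(i), since $\alpha>1$. By (20), $\rho$ obeys the same bound for $\epsilon\ge\delta:=\varepsilon^{1/d}$. Its convolution $\tilde\rho$ with the uniform distribution on $B_\delta$ then obeys it for all $\epsilon>0$.

The theorem of Meyers and Ziemer (1977) states that a bound $\tilde\rho(B(x,\epsilon))\le C\epsilon^{d-1}$ for all balls implies $\int|f|\,d\tilde\rho\le C_dC\int|\nabla f|\,dx$. Since $\int f\,d\rho\le\int f\,d\tilde\rho+\delta\operatorname{Lip}f$, we obtain (19).

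*Step 2: Transport of the inequality.* Assume that $[\mu^j]\le\tau^{-1/2}$ for $n_0\le j<n$. Lemmas 3.1(i) and A.1(i) give $[\mu^j]\le C[\mu^{j-1}]$. So $\tau\operatorname{Lip}\nabla h_{\mu^j}\le\frac12$ for $n_0<j\le n$ and small $\tau$. Hence $\Psi=S_{n_0+1}\circ\dots\circ S_n$ is a bijection of $\mathbb R^d$, and both $\Psi$ and $\Psi^{-1}$ have Lipschitz constant at most
$$\Lambda_n:=\exp\Big(C\tau\sum_{j=n_0}^{n-1}(1+[\mu^j])\Big).$$

Almost everywhere, $DS_j$ is symmetric and positive definite. By (5), its trace over any subspace of dimension $e>\alpha$ is at most $e(1+\tau L)$. So the product of its $e$ largest eigenvalues is at most $(1+\tau L)^e$. For $d=2$ we take $e=2$, which bounds $\det DS_j$. For $d\ge3$ we take $e=d-1$, which bounds $|(DS_j)^{-1}|\det DS_j$. In both cases, a change of variables gives
$$\mathcal N(f\circ S_j^{-1})\le(1+\tau L)^d\mathcal N(f).$$

Let $\epsilon\le1$, and let $f$ be the $1/\epsilon$-Lipschitz cutoff that equals $1$ on $B(y,\epsilon)$ and vanishes outside $B(y,2\epsilon)$. Then $\mathcal N(f)\le C\epsilon^\alpha$. Applying (19) to $f\circ\Psi^{-1}$, we get
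$$\mu_i^n(B(y,\epsilon))\le C\epsilon^\alpha+C\tau^b\Lambda_n/\epsilon.\tag{21}$$

*Step 3: Logarithmic estimate.* Proposition C.1(iii) and Lemma A.1(i) give
$$[\mu_i^n]_{\epsilon_0}\le C\Lambda_n^2\big((\Lambda_n\epsilon_0)^b+\tau^b\big).$$
Choose $\epsilon_0=\Lambda_n^{-1-2/b}$ and sum (21) over the dyadic scales between $\epsilon_0$ and $1$. With (11), we obtain
$$[\mu^n]\le C\big(1+\log\Lambda_n+\tau^b\Lambda_n^{C}\big).$$
As long as $\tau^b\Lambda_n^C\le1$, this is a linear discrete Gronwall inequality. It gives $[\mu^n]\le\Theta$ with $\Theta$ independent of $\tau$. For small $\tau$, the bound $\Theta$ up to step $n$ implies both $[\mu^n]\le\tau^{-1/2}$ and $\tau^b\Lambda_{n+1}^C\le1$. Induction on $n$ finishes the proof. ∎

## Appendix E. Proof of Theorem 4.1 and Corollary 4.3

We represent the scheme by random variables $X^n\sim\mu^n$ with $X^{n-1}=S_n(X^n)$. Thus
$$X^n-X^{n-1}=\tau v^n(X^n),\qquad v^n=-\nabla h_{\mu^n}.$$
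Let $\|\cdot\|$ be the $L^2$ norm, and let $X(t)$ be the piecewise linear interpolation. We apply the preceding appendices with $T+1$ in place of $T$.

By (6) and Proposition D.1, $\|v^n(X^n)\|\le C(t_n^{-1/2}+\|X^n\|)$. Gronwall's lemma gives
$$\|X^n\|\le C,\qquad\|v^n(X^n)\|\le Ct_n^{-1/2},\qquad\|X(t)-X^{\lceil t/\tau\rceil}\|\le C\tau t^{-1/2}.\tag{22}$$
A tilde marks the same objects for a second step size $\tilde\tau\le\tau$. By the gluing lemma, the two processes can be realized with any prescribed coupling at one pair of steps.

**Lemma E.1** (Early times). *For small $\tau$ and $\sqrt\tau\le s\le T_0/2$,*
$$W_2(\gamma_\tau(s),\gamma_{\tilde\tau}(s))\le Cs^{1/\alpha+1/2}+C\tau^b.$$

*Proof.* Put $\delta=s^{1/\alpha}$. Let $\Pi$ be the orthogonal projection in $L^2$ that averages over each event $\{X^0=x_i\}$ and is the identity elsewhere. Then $Y^n=\Pi X^n$ replaces each cloud by its mean. By Proposition C.1(i), $|X^n-Y^n|\le C\delta$ for $t_n\le2s$.

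For a random variable $Y$ with law $\mu_Y$, define
$$A_\delta(Y)=(\nabla k_\delta*\mu_Y)(Y)-\nabla V(Y).$$
This operator is Lipschitz on $L^2$ with constant $4\delta^{-\alpha}+L\le C/s$. We claim that
$$\|\Pi v^n(X^n)-A_\delta(Y^n)\|\le C\delta t_n^{-1/2}\qquad\text{for }0<t_n\le2s.\tag{23}$$
On $\{X^0=x_i\}$, the interaction of the $i$-th cloud with itself contributes zero to both terms. By (7) and Proposition C.1(i), the remaining difference is at most $C\delta$.

On the complement of these events, (7) bounds the difference by $C\delta\,U_{\mu^n}(X^n)$. By symmetry of the kernel, (11) and Proposition C.1(iv),
$$\int U_{\mu^n}^2\,d\mu^n_{\rm c}\le[\mu^n]\int U_{\mu^n_{\rm c}}\,d\mu^n\le C/t_n.$$
This proves (23).

By (22) and (23), the interpolation $Y(t)=\Pi X(t)$ satisfies
$$\|\dot Y-A_\delta(Y)\|\le C(\delta+\tau/s)t^{-1/2}\qquad\text{on }(0,s).$$
The same holds for $\tilde Y$. Couple the two schemes by $X^0=\tilde X^0$, so that $Y(0)=\tilde Y(0)$. On $[0,s]$ the Gronwall factor is bounded, and therefore
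$$\|Y(s)-\tilde Y(s)\|\le C\delta s^{1/2}+C\tau^{3/4}.$$

Let $Z\sim\eta^*$ be independent of both processes, and let $m=\mu_0(\{X^0\})$. For $n=\lceil s/\tau\rceil$, (9) gives $|\ell_n-(\alpha s)^{1/\alpha}|\le C\tau^b$. By Proposition C.1(ii) and (22), $\gamma_\tau(s)$ lies within distance $C(\delta s+\tau^b)$ of the law of $Y(s)+(\alpha ms)^{1/\alpha}Z$. The same is true for the second scheme, and the triangle inequality finishes the proof. ∎

**Lemma E.2** (Stability). *Let $X\sim\mu$ and $\tilde X\sim\tilde\mu$ have finite second moments and bounded potentials. If $\nabla^2h_\mu\ge-\Lambda\,\mathrm{Id}$ and $\nabla^2h_{\tilde\mu}\ge-\Lambda\,\mathrm{Id}$ almost everywhere, then*
$$\mathbb E\langle\nabla h_\mu(X)-\nabla h_{\tilde\mu}(\tilde X),X-\tilde X\rangle\ge-\Lambda\|X-\tilde X\|^2.$$

*Proof.* Semiconvexity gives
$$\langle\nabla h_\mu(X),X-\tilde X\rangle\ge h_\mu(X)-h_\mu(\tilde X)-\tfrac\Lambda2|X-\tilde X|^2.$$
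Add the symmetric inequality and take expectations. The function values contribute $\int(h_\mu-h_{\tilde\mu})\,d(\mu-\tilde\mu)=2\mathcal E_K(\mu-\tilde\mu)\ge0$. ∎

**Proof of Theorem 4.1.** (i) By (4), we can fix $\vartheta=\vartheta(r)$ with
$$2^{\alpha/2}/\alpha<\vartheta<1/\alpha+1/2.$$
By (9), $t_n\ell_n^{-\alpha}=n/q_n\to1/\alpha$ as $n\to\infty$. We use Proposition C.1(iv) for $t_n$ below a small constant and Proposition D.1 above it. For small $\tau$ and $t_n\ge\sqrt\tau$, this gives
$$\nabla^2h_{\mu^n}\ge-(\vartheta/t_n+C)\,\mathrm{Id}.$$
The same bound holds for the second scheme.

Let $s$ be as in Lemma E.1, and now couple $X^{\lceil s/\tau\rceil}$ and $\tilde X^{\lceil s/\tilde\tau\rceil}$ optimally. Set $D(t)=\|X(t)-\tilde X(t)\|^2$. In $\dot D$, replace the interpolations by the current iterates, which by (22) costs $C\tau/t$. Apply Lemma E.2 and replace them back. We obtain
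$$\dot D(t)\le2(\vartheta/t+C)D(t)+C\tau t^{-3/2}\qquad\text{for a.e. }t\in(s,T).$$
Gronwall's lemma, Lemma E.1 and (22) give
$$\sup_{s\le t\le T}W_2(\gamma_\tau(t),\gamma_{\tilde\tau}(t))\le Cs^{-\vartheta}\big(s^{1/\alpha+1/2}+\tau^b\big).$$
For $t\le s$, both curves are within $C\sqrt s$ of $\mu_0$, by (22).

Choose $s=\tau^\epsilon$ with $\epsilon=\min(\frac12,\frac b{2\vartheta})$. Then
$$\sup_{t\le T}W_2(\gamma_\tau(t),\gamma_{\tilde\tau}(t))\le C\tau^\beta,\qquad\beta=\min\Big(\epsilon\big(\tfrac1\alpha+\tfrac12-\vartheta\big),\tfrac\epsilon2,\tfrac b2\Big)>0.$$
Since $\mathcal P_2(\mathbb R^d)$ is complete, the limit $\gamma$ exists. Letting $\tilde\tau\to0$ proves the error bound. In case (A), all constants used depend only on the quantities listed in the theorem.

(ii) By (22), $W_2(\gamma(t),\gamma(t'))\le C|\sqrt t-\sqrt{t'}|$, so $\gamma$ is absolutely continuous. The quantity $[\,\cdot\,]$ is narrowly lower semicontinuous, so $[\gamma(t)]\le C/t$.

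For $t>0$, the functions $h_{\gamma_\tau(t)}$ converge pointwise to $h_{\gamma(t)}$, and their gradients are uniformly Lipschitz. Hence the gradients converge locally uniformly. For $\phi\in C_c^\infty((0,T)\times\mathbb R^d)$, we can thus use (22) to pass to the limit in $\int\frac d{dt}\mathbb E\,\phi(t,X(t))\,dt=0$. This gives the continuity equation.

The velocity is tangent, since it is a Lipschitz gradient field. Finally, (1) and (2) give, for every $\mu'$ and every plan $\pi$ between $\gamma(t)$ and $\mu'$,
$$\mathcal F(\mu')-\mathcal F(\gamma(t))\ge\int\Big(\langle\nabla h_{\gamma(t)}(x),y-x\rangle-\frac Ct|y-x|^2\Big)d\pi(x,y).$$
So $\nabla h_{\gamma(t)}\in\partial\mathcal F(\gamma(t))$.

(iii) By (6), Proposition C.1(i) and (22), we have $|\nabla V_i(y)|\le C(1+|y|)$ on the $i$-th cloud. So (13) and Gronwall's lemma give $|\bar x_i^n-x_i|\le C(1+|x_i|)t_n$.

Fix $t<T_0$ and let $n=\lceil t/\tau\rceil$. Along a diagonal sequence $\tau\to0$, all the parts $\mu_i^n$ and $\mu^n_{\rm c}$ converge narrowly. Their limits add up to $\gamma(t)$ because $\sum_im_i<\infty$. Since $\ell_n\to(\alpha t)^{1/\alpha}$, the claim follows from (11) and Proposition C.1(i),(ii). ∎

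**Proof of Corollary 4.3.** For $r\ge1$, the two cases in the proof of (6) give the stronger bound
$$|\nabla k(x)-\nabla k(y)|\le C|x-y|\,|y|^{-\alpha}.$$
Let $\hat\mu_0$ have a bounded density and let $\mu_0$ be arbitrary. Run both schemes with the same $\tau$, couple them optimally at step $0$, and set $\xi^n=X^n-\hat X^n$. Symmetrizing the interaction term with an independent copy and using (11) for $\hat\mu^n$, we get
$$\mathbb E\langle v^n(X^n)-\hat v^n(\hat X^n),\xi^n\rangle\le\big(C[\hat\mu^n]+L\big)\|\xi^n\|^2\le C\|\xi^n\|^2.$$
Hence $(1-C\tau)\|\xi^n\|\le\|\xi^{n-1}\|$, where $C$ does not depend on $\mu_0$. Theorem 4.1 applies to $\hat\mu_0$, so
$$\operatorname{osc}_T(\mu_0):=\limsup_{\tau,\tilde\tau\to0}\ \sup_{t\le T}W_2(\gamma_\tau(t),\gamma_{\tilde\tau}(t))\le C_{T,\hat\mu_0}W_2(\mu_0,\hat\mu_0).$$
For each $j\in\mathbb N$, the interior of $\{\operatorname{osc}_j<1/j\}$ therefore contains all measures with bounded density, and so it is dense. By Baire's theorem, the intersection of these interiors is a dense $G_\delta$ set. On this set, $\gamma_\tau$ converges locally uniformly. ∎
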